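# Row-regular complementarity problems with convex or concave data can be solved with polynomially many evaluations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study nonsmooth complementarity problems whose component functions are convex or concave and are given by an oracle. A problem is row-regular if every matrix is nonsingular whose $i$th row lies in the convex hull of all generalized gradients of the $i$th pair of functions. Suppose that the gradients are bounded by $L$ and the inverses of these matrices by $\beta$. We give a deterministic method that reduces the residual by a factor $\epsilon$ with $O(n^3\log(2nL\beta/\epsilon))$ evaluations and one subgradient of each function. The convex hulls need not be known, and the number of smooth pieces may be infinite. The result extends to differences of separately evaluated convex functions under a corresponding regularity condition. On the unit cube, if the row matrices are only $P_0$-matrices and $L$ also bounds the values, then $O(n^4\log(2L/\epsilon))$ evaluations give residual $\epsilon$, with no condition number. These bounds count evaluations; the computation between evaluations is exponential.

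**KEYWORDS:** nonsmooth complementarity problem, global convergence, evaluation complexity, $P$-matrix

## INTRODUCTION

The nonsmooth nonlinear complementarity problem asks for $x\in\mathbb R^n$ with

$$F(x)\geqslant0,\quad Z(x)\geqslant0,\quad Z(x)^{\mathrm T}F(x)=0, \tag{1}$$

where $F=(f_1,\dots,f_n)^{\mathrm T}$ and $Z=(z_1,\dots,z_n)^{\mathrm T}$ are locally Lipschitz. It is equivalent to $G(x)=0$, where $g_i=\min\{z_i,f_i\}$.

Gao [1] and Chen and Gao [2] treat this equation, for smooth $Z$, by Newton and Levenberg–Marquardt steps. Each row of their iteration matrix is chosen separately from the generalized gradients of $z_i$ or $f_i$. The local theory assumes semismoothness and the nonsingularity of all such matrices at the solution. The global theorem of Ref. 2 assumes that the squared Euclidean residual is continuously differentiable, which usually fails, and it gives no bound on the cost. This raises a basic question: is row-wise nonsingularity, imposed globally, enough to solve the problem with few evaluations?

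We call (1) *row-regular* if every matrix is nonsingular whose $i$th row lies in the convex hull of the generalized gradients of $z_i$ and $f_i$, taken over all points. For vertical linear complementarity problems this is the classical $P$-property [3, 4]. It implies neither monotonicity nor contractivity. Under it Newton's method can cycle [5], or take exponentially many steps [6].

Evaluation bounds polynomial in $n$ and $\log(1/\epsilon)$ are known for monotone problems [7] and for contractions in an $\ell_p$ norm [8, 9]. For contractions there are now polynomial time algorithms as well; see Refs. 10, 11. In these settings an evaluation excludes a region whose shape is known in advance. For a row-regular problem the shape depends on the unknown gradient sets. Vertical linear problems can be solved by sampling [12, 13], or reduced to ordinary linear complementarity problems [14], but these methods work with an explicit list of the pieces.

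We answer the question for convex or concave data, which include the functions in the example of Ref. 2. Row-regularity then gives a bound of $O(n^3)$ evaluations times a logarithm of the accuracy and the condition number (Theorem 4). Neither the number of pieces nor a description of the gradient sets enters. We know of no earlier polynomial bound for this class.

The method searches for the $n$ tangent planes at the solution. For concave components these planes lie above the functions. A positive function value therefore refutes every candidate plane that is nonpositive at that point. If no value is positive, row-regularity forces one of the true planes to be negative, unless the point is the solution. We choose a point at which either outcome refutes a fraction $1/(n+1)$ of the candidates.

Counting surviving candidates is the halving method of learning theory [15]. Choosing the point by Brouwer's theorem is the idea of Chen, Li and Yannakakis [8]. The use of a violated optimal constraint whose index is unknown goes back to Clarkson [12], and a related device appears in Ref. 11. The new step is the one-sided comparison with a single unknown piece in each row, which removes the need to know a norm or a Jacobian enclosure.

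As in Ref. 8, the result concerns evaluations and not running time. Our hypothesis is global, and so stronger than that of Ref. 2; Example 4 shows that the local hypothesis does not suffice. We do not settle the question for arbitrary Lipschitz components.

The next section collects the tools. The method and its convergence follow, and the last section gives examples.

## PRELIMINARIES

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $e_i$ for the unit vectors, and $Q=[0,1]^n$. Convex and concave functions are finite on the whole space, and $\partial$ denotes their sub- or superdifferential. One evaluation returns the exact values of all components at one point.

**Definition 1** A function $h$ *has slopes in* $K\subset\mathbb R^n$ if, for all $x,y$ in its domain, there is $v\in K$ with $h(y)-h(x)=v^{\mathrm T}(y-x)$.

**Definition 2** Let $K_1,\dots,K_n$ be convex sets. A *row matrix* is a matrix whose $i$th row belongs to $K_i$ for each $i$. The sets are *$(L,\beta)$-regular* if $\|v\|_1\leqslant L$ on each $K_i$ and every row matrix $V$ is nonsingular with $\|V^{-1}\|\leqslant\beta$.

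Regularity implies $L\beta\geqslant1$. If each component $h_i$ of a map $H$ has slopes in such a set $K_i$, then $H(y)-H(x)=V(y-x)$ for a row matrix $V$. Hence

$$\beta^{-1}\|y-x\|\leqslant\|H(y)-H(x)\|\leqslant L\|y-x\|. \tag{2}$$

**Proposition 1** *Let $K$ be convex. Let $h$ be the pointwise minimum, or the pointwise maximum, of functions with slopes in $K$, attained at every point. Then $h$ has slopes in $K$.*

*Proof:* Let $p$ and $q$ attain the extremum at $x$ and $y$. Then $h(y)-h(x)$ lies between $p(y)-p(x)$ and $q(y)-q(x)$. Take a convex combination of their slopes. □

The *box problem* for $H:Q\to\mathbb R^n$ is to find $x\in Q$ such that, for all $i$,

$$x_i>0\ \Rightarrow\ h_i(x)\leqslant0,\qquad x_i<1\ \Rightarrow\ h_i(x)\geqslant0. \tag{3}$$

Equivalently, $r(x)=0$, where $r_i(x)=\max\{x_i-1,\min\{x_i,h_i(x)\}\}$. The next error bound is standard in the linear case [16].

**Proposition 2** *If $H$ is continuous, then (3) has a solution $x^\star$. Suppose also that $h_i$ has slopes in $K_i$, where the $K_i$ are $(L,\beta)$-regular and $e_i\in K_i$. Then*

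$$\beta^{-1}\|x-x^\star\|\leqslant\|r(x)\|\leqslant L\|x-x^\star\|,\qquad x\in Q. \tag{4}$$

*Proof:* The map $x\mapsto x-r(x)$ sends $Q$ into itself, so Brouwer's theorem applies. By Proposition 1, $r_i$ has slopes in $K_i$. Now use (2). □

A $P_0$-matrix has nonnegative principal minors, and a $P$-matrix has positive ones.

**Proposition 3** *Let $W$ be a $P_0$-matrix with $\|W\|\leqslant L$, and let $\Delta$ be diagonal with entries at least $\delta>0$. Then*

$$\|(\Delta+W)^{-1}\|\leqslant n\delta^{-1}(1+L/\delta)^{n-1}.$$

*Proof:* The matrix $M=\Delta^{-1}W$ is $P_0$. The determinant of $I+M$ is one plus the sum of the principal minors of $M$, so it is at least one. Each row of $I+M$ has $\ell_1$ norm at most $1+L/\delta$. Thus each cofactor has modulus at most $(1+L/\delta)^{n-1}$, and Cramer's rule gives the bound. □

## A NEW METHOD AND ITS CONVERGENCE

We begin with the box problem and return to (1) afterwards. Convexity is used only through the following property.

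**Assumption 1** For each $i$ we know a family of continuous functions $p_{i,\theta}$ on $Q$, $\theta\in[0,1]^D$, such that

$$|p_{i,\theta}(x)-p_{i,\theta'}(x)|\leqslant B\|\theta-\theta'\|,\qquad B\geqslant1.$$

The function $h_i$ is the pointwise minimum or the pointwise maximum of an unknown subfamily, attained at every point. We know which of the two it is. The members of the subfamily, called *pieces*, have slopes in a convex set $K_i$, which need not be known.

Suppose that $h_i$ is convex or concave, that $\partial h_i(x)\subset K_i$ and $|h_i(x)|\leqslant L$ on $Q$, and that $\|v\|_1\leqslant L$ on $K_i$, where $L\geqslant1$. Then its tangent planes serve as pieces. Their coefficients lie in $[-2L,2L]$, so Assumption 1 holds with

$$D=n+1,\qquad B=4L(n+1). \tag{5}$$

We may suppose that every $h_i$ is a minimum. Indeed, for each index where it is a maximum, replace $x_i$ by $1-x_i$ and $h_i$ by $-h_i$. Row matrices change from $V$ to $SVS$, where $S$ is a diagonal sign matrix. This preserves regularity, the condition $e_i\in K_i$, and the residual norm.

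Let $x^\star$ solve (3), and let $p_i$ be a piece of $h_i$ that is active at $x^\star$. Then

$$p_i\geqslant h_i\ \text{ on }Q,\qquad p_i(x^\star)=h_i(x^\star). \tag{6}$$

The first lemma shows that half of the conditions (3) can be tested on $H$ and the other half on these $n$ pieces.

**Lemma 1** *Let the $K_i$ be $(L,\beta)$-regular with $e_i\in K_i$, and let $\eta\geqslant0$. Suppose that $x\in Q$ satisfies, for all $i$,*

$$x_i>0\ \Rightarrow\ h_i(x)\leqslant0,\qquad x_i<1\ \Rightarrow\ p_i(x)\geqslant-\eta.$$

*Then $\|x-x^\star\|\leqslant\beta\eta$.*

*Proof:* Put $d=x-x^\star$. For each $i$ we find $w_i\in K_i$ with $|w_i^{\mathrm T}d|\leqslant\eta$.

If $d_i=0$, take $w_i=e_i$.

If $d_i>0$, then $x_i>0$ and $x_i^\star<1$, so $h_i(x)\leqslant0\leqslant h_i(x^\star)$. By Proposition 1, some $v\in K_i$ has $v^{\mathrm T}d\leqslant0$. Since $e_i^{\mathrm T}d>0$, a convex combination $w_i$ of $v$ and $e_i$ is orthogonal to $d$.

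If $d_i<0$, then $x_i<1$ and $x_i^\star>0$, so $p_i(x)\geqslant-\eta$ and $p_i(x^\star)=h_i(x^\star)\leqslant0$. Hence some $v\in K_i$ has $v^{\mathrm T}d\geqslant-\eta$. If $v^{\mathrm T}d\leqslant0$, take $w_i=v$. Otherwise a convex combination of $v$ and $e_i$ is orthogonal to $d$.

The $w_i$ form a row matrix $V$ with $\|Vd\|\leqslant\eta$, and the claim follows. □

We now discretize the pieces. For $0<\eta\leqslant1$, divide $[0,1]^D$ into $\lceil B/\eta\rceil^D$ equal cubes and let $\Theta$ be the set of their centres. A *model* is a tuple

$$m=(m_1,\dots,m_n),\qquad m_i=p_{i,\theta_i}+\eta/2,\quad\theta_i\in\Theta.$$

Models are counted by their parameters. Their set $\mathcal M_0$ satisfies

$$|\mathcal M_0|\leqslant(2B/\eta)^{nD}. \tag{7}$$

Every parameter is within $\eta/(2B)$ of $\Theta$. Hence some model $m^\star$ satisfies

$$p_i\leqslant m_i^\star\leqslant p_i+\eta\quad\text{on }Q,\qquad i=1,\dots,n. \tag{8}$$

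**Algorithm 1** Elimination of models

**Step 1:** Given $0<\epsilon\leqslant1$, set $\eta=\epsilon/(L\beta)$, form $\mathcal M_0$, and set $k=0$.

**Step 2:** Let $\ell=\lceil|\mathcal M_k|/(n+1)\rceil$. Let $q_i(x)$ be the $\ell$th smallest of the numbers $m_i(x)$, $m\in\mathcal M_k$, counted with multiplicity. Find a solution $x^k$ of the box problem for the map $(q_1,\dots,q_n)$.

**Step 3:** Evaluate $H(x^k)$. If $\|r(x^k)\|\leqslant\epsilon$, stop.

**Step 4:** Form $\mathcal M_{k+1}$ from $\mathcal M_k$ as follows.

- (a) If some $i$ has $x_i^k>0$ and $h_i(x^k)>0$, choose one such $i$ and delete every model with $m_i(x^k)\leqslant0$.
- (b) Otherwise, delete every model that satisfies $m_i(x^k)\geqslant0$ for all $i$ with $x_i^k<1$.

Set $k:=k+1$ and go to Step 2.

Step 2 needs no evaluation of $H$. An order statistic of finitely many continuous functions is continuous, so $x^k$ exists by Proposition 2 whenever $\mathcal M_k$ is nonempty.

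**Lemma 2** *In either case of Step 4, $|\mathcal M_{k+1}|\leqslant\frac n{n+1}|\mathcal M_k|$.*

*Proof:* In case (a), $x_i^k>0$ gives $q_i(x^k)\leqslant0$. So at least $\ell$ models are deleted.

In case (b), each $i$ with $x_i^k<1$ has $q_i(x^k)\geqslant0$. So at most $\ell-1$ models have $m_i(x^k)<0$. Every surviving model is negative at one of these indices. Thus at most $n(\ell-1)<n|\mathcal M_k|/(n+1)$ models survive. □

**Theorem 1** *Let Assumption 1 hold, where the $K_i$ are $(L,\beta)$-regular and $e_i\in K_i$. Then Algorithm 1 stops after at most*

$$1+n(n+1)D\ln\frac{2BL\beta}{\epsilon} \tag{9}$$

*evaluations of $H$. Its last point satisfies $\|r(x)\|\leqslant\epsilon$ and $\|x-x^\star\|\leqslant\beta\epsilon$.*

*Proof:* We show that $m^\star$ is never deleted. In case (a), (6) and (8) give $m_i^\star(x^k)\geqslant h_i(x^k)>0$, so $m^\star$ survives.

Suppose that $m^\star$ were deleted in case (b). Then $h_i(x^k)\leqslant0$ whenever $x_i^k>0$. By (8), also $p_i(x^k)\geqslant-\eta$ whenever $x_i^k<1$. Lemma 1 and (4) give $\|r(x^k)\|\leqslant L\beta\eta=\epsilon$. The algorithm would therefore have stopped in Step 3.

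Consequently every iteration $k$ that is reached satisfies

$$1\leqslant|\mathcal M_k|\leqslant e^{-k/(n+1)}|\mathcal M_0|,$$

by Lemma 2. Together with (7) this proves (9). The distance estimate follows from (4). □

The condition number can be removed, and singular problems admitted, at the cost of a factor $n$.

**Theorem 2** *Let Assumption 1 hold, with $\|v\|_1\leqslant L$ on each $K_i$ and $L\geqslant1$. Suppose that every row matrix is a $P_0$-matrix. For $0<\epsilon\leqslant1$, a point of $Q$ with $\|r(x)\|\leqslant\epsilon$ can be found with*

$$O\big(n^2D\,[\,n\log(2L/\epsilon)+\log B\,]\big)$$

*evaluations. In the convex or concave setting of (5), this is $O(n^4\log(2L/\epsilon))$.*

*Proof:* Put $\delta=\epsilon/2$. The map $H(x)+\delta x$ satisfies Assumption 1 with the families $p_{i,\theta}(x)+\delta x_i$ and the sets

$$K_i'=\operatorname{conv}\big(\{e_i\}\cup(K_i+\delta e_i)\big).$$

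A row matrix of these sets has the form $(I-\Lambda+\delta\Lambda)+\Lambda V$. Here $\Lambda$ is diagonal with entries in $[0,1]$, and $V$ is a row matrix of the $K_i$. The first term is diagonal with entries at least $\delta$, and $\Lambda V$ is $P_0$.

By Proposition 3, the $K_i'$ are $(L+1,\,n(3L/\epsilon)^n)$-regular. Apply Theorem 1 with tolerance $\epsilon/2$. Removing the term $\delta x$ changes the residual by at most $\epsilon/2$. □

We next pass from the cube to equations on the whole space.

**Theorem 3** *Let each component $\Phi_i$ of $\Phi:\mathbb R^n\to\mathbb R^n$ be convex or concave, of known type. Suppose that $\partial\Phi_i(x)\subset K_i$ for all $x$, where the $K_i$ are $(L,\beta)$-regular, and that one row matrix $V_0$ is known. Then $\Phi$ has a unique zero. For $0<\epsilon<\rho:=\|\Phi(0)\|$, a point with $\|\Phi(x)\|\leqslant\epsilon$ can be found with at most*

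$$2+n(n+1)^2\ln\big(32(n+1)(L\beta)^6\rho/\epsilon\big)$$

*evaluations of $\Phi$.*

*Proof:* Uniqueness follows from Proposition 1 and (2), and existence is clear if $\rho=0$. Otherwise put $\kappa=L\beta$, $R=4\kappa\rho$ and $c=(\frac12,\dots,\frac12)^{\mathrm T}$, and define

$$H(y)=R^{-1}\Phi\big(RV_0^{-1}(y-c)\big),\qquad y\in Q.$$

Each $h_i$ is convex or concave, with generalized gradients in $V_0^{-\mathrm T}K_i$. This set contains $e_i$. The new row matrices are $VV_0^{-1}$, so the new sets are $(\kappa,\kappa)$-regular. Also $|h_i|\leqslant\frac14+\frac\kappa2\leqslant\kappa$ on $Q$. Thus (5) applies with $L$ replaced by $\kappa$.

Let $y^\star$ solve the box problem for $H$. By (4),

$$\|y^\star-c\|\leqslant\kappa\|r(c)\|\leqslant\kappa\|H(c)\|=\tfrac14.$$

So $y^\star$ is interior and $H(y^\star)=0$, which proves existence.

Run Algorithm 1 with tolerance $\tau=\epsilon/(\kappa^2R)$. It returns $y$ with $\|y-y^\star\|\leqslant\kappa\tau$, whence $R\|H(y)\|\leqslant R\kappa^2\tau=\epsilon$. The count is (9) plus the evaluation of $\Phi(0)$. □

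We can now treat (1). Write

$$z_i=\phi_{i1}-\phi_{i2},\qquad f_i=\phi_{i3}-\phi_{i4},$$

where the $\phi_{ij}$ are convex, and put

$$A_{ij}=\operatorname{conv}\bigcup_{x\in\mathbb R^n}\partial\phi_{ij}(x),\qquad K_i=\operatorname{conv}\big((A_{i1}-A_{i2})\cup(A_{i3}-A_{i4})\big).$$

If each $z_i$ and each $f_i$ is itself convex or concave, take one term of each difference to be zero. Then $K_i$ is exactly the convex hull in the definition of row-regularity. For other data, $K_i$ depends on the decomposition.

**Theorem 4** *Suppose that $\|a\|_1\leqslant L$ on every $A_{ij}$, and that every row matrix of the $K_i$ is nonsingular with inverse of norm at most $\beta$, where $L,\beta\geqslant1$. Then (1) has a unique solution $x^\star$. For $0<\epsilon<\|G(0)\|$, a point with $\|G(x)\|\leqslant\epsilon$ and $\|x-x^\star\|\leqslant\beta\epsilon$ can be found with*

$$O\Big(n^3\log\frac{2nL\beta\|G(0)\|}{\epsilon}\Big)$$

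*evaluations of the tuple $(\phi_{ij})$ and one subgradient of each $\phi_{ij}$.*

*Proof:* Introduce $4n$ further variables $t_{ij}$, and define $\Phi:\mathbb R^{5n}\to\mathbb R^{5n}$ by

$$\begin{aligned}\Phi_{ij}(x,t)&=\phi_{ij}(x)-\phi_{ij}(0)-t_{ij},\qquad j=1,\dots,4,\\ \Phi_{i0}(x,t)&=\min\{z_i(0)+t_{i1}-t_{i2},\ f_i(0)+t_{i3}-t_{i4}\}.\end{aligned}$$

The $\Phi_{ij}$ are convex, the $\Phi_{i0}$ are concave, and $\|\Phi(0)\|=\|G(0)\|$. As gradient sets take $A_{ij}\times\{-e_{ij}\}$ for $\Phi_{ij}$, and for $\Phi_{i0}$ the segment joining the gradients of its two affine terms. Their elements have $\ell_1$ norm at most $L+1$. The given subgradients supply one row matrix.

Let $W$ be any row matrix of these sets, and suppose that $W(\xi,\sigma)=w$. For some $a_{ij}\in A_{ij}$ and $\lambda_i\in[0,1]$ this reads

$$a_{ij}^{\mathrm T}\xi-\sigma_{ij}=w_{ij},\qquad\lambda_i(\sigma_{i1}-\sigma_{i2})+(1-\lambda_i)(\sigma_{i3}-\sigma_{i4})=w_{i0}.$$

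Eliminating $\sigma$ gives $|v_i^{\mathrm T}\xi|\leqslant3\|w\|$, where

$$v_i=\lambda_i(a_{i1}-a_{i2})+(1-\lambda_i)(a_{i3}-a_{i4})\in K_i.$$

Hence $\|\xi\|\leqslant3\beta\|w\|$ and $\|\sigma\|\leqslant(3L\beta+1)\|w\|$. The gradient sets of $\Phi$ are therefore $(L+1,4L\beta)$-regular.

From the definition of $\Phi$ we have $\|G(x)\|\leqslant3\|\Phi(x,t)\|$. Theorem 3, with tolerance $\epsilon/3$, now gives a zero $x^\star$ of $G$ and a point with $\|G(x)\|\leqslant\epsilon$ within the stated count. Finally, $g_i$ has slopes in $K_i$ by Proposition 1. The lower bound in (2) gives uniqueness and the distance estimate. □

**Remark 1** Upper bounds for $L$ and $\beta$ need not be supplied in Theorem 4. Try the bounds $T,T^2,T^4,\dots$ in turn, where $T=2n\|G(0)\|/\epsilon$. Abandon a run when its model set becomes empty, and accept its output only if $\|G(x)\|\leqslant\epsilon$. By Lemma 2 the costs are bounded by a geometric series, so the total has the same order.

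**Remark 2** For affine models, Step 2 is a finite computation. Whether $x$ solves the box problem for $q$ depends only on the face of $Q$ containing $x$ and on the signs of the numbers $m_i(x)$. The solution set is also closed. It therefore contains a vertex of the subdivision of $Q$ by the model hyperplanes, and the vertices can be enumerated in exponential time. A polynomial time version of the method would, by Example 1, solve the $P$-matrix linear complementarity problem in polynomial time.

## EXAMPLES

Because of Remark 2 we give no numerical tests. The examples show the scope of the theorems and the role of the hypothesis.

**Example 1** Let $Z(x)=x$ and $f_i(x)=\min_j(a_{ij}^{\mathrm T}x+b_{ij})$, with integer data of modulus at most $M$. Suppose that every matrix formed from one $a_{ij}$ for each $i$ is a $P$-matrix. This is the problem of Cottle and Dantzig [3].

Each $g_i$ is concave, with $K_i=\operatorname{conv}(\{e_i\}\cup\{a_{ij}\}_j)$. The determinant is affine in each row and is at least one at the vertices of $K_1\times\dots\times K_n$. Cramer's rule therefore allows $\beta=n(nM)^{n-1}$.

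The coordinates of $x^\star$ are fractions with denominators at most $(nM)^n$, so an approximation within $\frac13(nM)^{-2n}$ determines them. Theorem 3 with $V_0=I$ thus gives the exact solution from $O(n^4\log(2nM))$ values of $F$, however many pieces there are.

**Example 2** Let $A_1,\dots,A_n\subset\mathbb R^n$ be compact convex sets such that any points $a_i\in A_i$ are linearly independent. For each $i$, choose

$$\Phi_i(x)=\max_{a\in A_i}a^{\mathrm T}x-1\quad\text{or}\quad\Phi_i(x)=\min_{a\in A_i}a^{\mathrm T}x-1.$$

A zero of $\Phi$ describes a hyperplane that touches all the sets on prescribed sides; compare Ref. 14. Theorem 3 applies with $K_i=A_i$. It approximates this hyperplane from one point of each set and polynomially many values of the support functions.

**Example 3** Assumption 1 also covers nonconvex components. A maximum of any number of polynomials of degree $s$ with bounded coefficients has $D=\binom{n+s}{s}$. Theorems 1 and 2 apply when the gradients of these polynomials satisfy the respective row condition.

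Likewise, let $T:Q\to Q$ be nonexpansive in the maximum norm, and put $H(x)=x-T(x)$. Then

$$h_i(x)=\min_{y\in Q}\big(x_i-T_i(y)+\|x-y\|\big).$$

Here $D=n+1$, $B=2$ and $K_i=e_i+\{v:\|v\|_1\leqslant1\}$. The row matrices are $P_0$ by diagonal dominance. Theorem 2 therefore recovers the polynomial evaluation bound of Ref. 8, with a larger exponent. The lower bound of Ref. 10 for these maps shows that the factor $\log(1/\epsilon)$ cannot be removed from the general bound in Theorem 2.

**Example 4** Concavity together with nonsingularity at the solutions does not give a logarithmic bound. Let $n=2$, $Z=(1,1)^{\mathrm T}$, $0<\epsilon<1$ and $u\in[0,1]$, and put

$$f_1=x_2-x_1^2,\qquad f_2=\min\{x_2-x_1^2+3\epsilon,\ x_2-2ux_1+u^2-\epsilon\}.$$

Both functions are concave. The solutions are $x_1=u\pm\sqrt\epsilon$, $x_2=x_1^2$. Near them $G$ is smooth, and at them its Jacobian has determinant $\mp2\sqrt\epsilon$. So the local hypotheses of Ref. 2 hold.

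If $|x_1-u|>2\sqrt\epsilon$, then $f_2=f_1+3\epsilon$ near $x$. At such a point the values and derivatives do not depend on $u$, and $\|G(x)\|>\epsilon$. Each evaluation, and the output, rules out an interval of values of $u$ of length at most $4\sqrt\epsilon$. Every deterministic method therefore needs at least $1/(4\sqrt\epsilon)-1$ evaluations, for some $u$, to reach residual $\epsilon$.
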